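# PARAMETRIZATION OF THE RIGHT-HAND SIDES IN THE RANDOMLY PERTURBED MIXED INTEGER LINEAR PROGRAMMING PROBLEM WITH UNBOUNDED VARIABLES

Claude

*Autonomous unpublished manuscript*

The parametric problem of mixed integer linear programming (MILP) asks for the optimal solutions of

$$\max\{cx+dy \mid Ax+By=b+\theta h,\ x\ge 0,\ y\in Y\}$$

for all $\theta$ in an interval. The answer is a table. Each row gives a subinterval together with an integer vector and a basis of the continuous variables, or states that there is no solution on it. The rows are separated by critical points. Whether a parametric analysis is affordable depends above all on how many there are.

Hrouda [5] set out to solve this problem by the procedures that solve a single MILP problem. His variant of the Benders method finds $\varepsilon$-suboptimal solutions, essentially as long as the optimal value is continuous from the right. He proved finiteness for bounded $Y$ and for rational coefficients, without a bound on the length of the table. The structure of the value function is described in [1], and an exact construction is given in [3]. Polynomial algorithms for related parametric questions are known for a fixed number of variables [2]. In the worst case, however, the table is exponentially long even without integer variables [7]. With irrational data and unbounded $Y$ an optimal solution need not exist [6].

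We show that these difficulties disappear under a small random perturbation. Let the coefficients be chosen arbitrarily in $[-1,1]$ and then be perturbed by independent normal errors of standard deviation $\sigma\le1$. Let there be $n$ variables, of which at least as many are continuous as there are equations. Some integer variables may be unbounded, while the others range over an arbitrary subset of $\{0,\dots,K\}^{n'}$. Fix an interval of length $T$ anywhere on the half-line $\theta\ge0$. Then, with probability at least $1-\delta$, either the problem is unbounded for every $\theta$ or the following holds:

a) The maximum is attained whenever the problem is feasible.

b) The interval contains at most $(nK/\sigma\delta)^{C}\,T$ critical points, where $C$ is an absolute constant. Changes of the integer vector, changes of the basis and discontinuities are all counted.

c) The exact table is obtained by solving $O(n)$ ordinary MILP problems per row.

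The bound in b) does not depend on the position of the interval, and hence not on the size of the optimal solutions. Its linear growth in $T$ cannot be improved. The result remains true for a fixed unit direction $h$. With $h$ perturbed it also holds for inequality constraints and any number of continuous variables, in particular for pure integer problems. The perturbation also affects zero coefficients. We do not optimize $C$, and we do not bound the time needed for one MILP problem.

The model is the smoothed analysis of Spielman and Teng [15]; see [8] for recent bounds in the purely continuous case. For pure integer problems, the bounds on Pareto sets in [9], [13], [11] count the optimal vectors when the constraints are only being relaxed, or when the number of moving rows is fixed. The stability of a single optimal vector is treated in [10], [14]. These integer results require a bounded range of the variables, and their estimates grow with that range. To our knowledge no bound of the type b) has been published for unbounded integer variables, even in the pure integer case.

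The main obstacle is that the optimal integer vector depends on the noise, so that the continuous and the integer results cannot simply be combined. We show that a polynomially small cube of data contains, on average, only a bounded number of optimal integer vectors. This extends the isolation argument of [10] by a counting lemma of the type of Pajor [18] and Natarajan [17]. The continuous part is then estimated inside each cube. Large values of $\theta$ are reduced to moderate ones by Gomory's asymptotic periodicity [4].

## 1. PROBLEM $P(\theta)$

For $q\in\mathbb R^m$ let $P[q]$ be the problem

$$\max\{cx+dy\mid Ax+By=q,\ x\ge0,\ y\in Y\},$$

and put $P(\theta)=P[b+\theta h]$. Here $x\in\mathbb R^{n_1}$, $y\in\mathbb Z^{n_2}$, $n_2\ge1$, $n=n_1+n_2$, and

$$Y=Y'\times\mathbb Z_+^{n''},\qquad \emptyset\ne Y'\subseteq\{0,\dots,K\}^{n'},\qquad K\ge1 .$$

Either factor may be absent. We write $y=(y',y'')$ and $B=(B',B'')$ accordingly.

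We abbreviate $w=(x,y)$, $f=(c,d)$, $D=(A,B)$ and $M=(f,D)$. The symbols $D_j$ and $D_\beta$ denote a column and a set of columns. The set $J$ consists of the indices of $x$ and $y''$. The matrix $A_0$ consists of the first $m$ columns of $A$, and $\mathbf 1$ is the vector of ones. Distances, balls and $\|\cdot\|$ refer to the maximum norm and the induced matrix norm, unless another norm is indicated.

**Definition 1.1.** *The pattern of a solution $(x,y)$ is the pair $(y,\{j\mid x_j>0\})$. A vector $q$ is $\varepsilon$-stable if the problems $P[q']$ with $\|q'-q\|\le\varepsilon$ are either all infeasible, or all have unique optimal solutions with one and the same pattern. A number $\theta$ is a critical point if $b+\theta h$ is not $\varepsilon$-stable for any $\varepsilon>0$. The number of critical points in an interval $I$ is denoted by $N(I)$.*

At a feasible stable $q$ the columns of $A$ in the pattern form a basis. They span $\mathbb R^m$ because the vectors $q'$ fill a ball, and they are independent because the optimum is unique. Thus on an interval without critical points either $P(\theta)$ is infeasible, or $y$ is constant and $x$ and the optimal value are affine in $\theta$.

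**Assumption 1.1.** *We have $n_1\ge m$. The entries of $(M,b,h)$ are independent normal variables with means in $[-1,1]$ and standard deviations in $[\sigma,1]$, where $\sigma>0$.*

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let Assumption 1.1 hold, let $0<\delta<\frac12$, and let $I\subset[0,\infty)$ be a fixed closed interval of length $T>0$. With probability at least $1-\delta$ one of two cases occurs:*

1. *Every problem $P[q]$ is feasible and unbounded.*
2. *Every feasible problem $P[q]$ has an optimal solution, and*
$$N(I)\le\Big(\frac{nK}{\sigma\delta}\Big)^{C}\,T .$$

The proof is completed in Section 6. Throughout, $R\ge\max(2n,K,1/\sigma)$, and the constants in exponents $O(1)$ are absolute. Cubes have edges parallel to the axes. The *share* of a set in a cube is its relative volume. The following lemma replaces the normal distribution by uniform distributions on cubes.

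**Lemma 1.1.** *Let Assumption 1.1 hold. Consider nonoverlapping cubes of side $\tau\le R^{-7}$ in the space of $(M,b,h)$, on which all entries are at most $2R$ in absolute value. If a function $X\ge0$ vanishes outside these cubes and has mean value at most $a$ on each of them, then $\mathbf EX\le ea$.*

Proof. The dimension is at most $4n^2\le R^2$. On the cubes the partial derivatives of the logarithm of the density are at most $(2R+1)/\sigma^2\le3R^3$ in absolute value. Hence the density varies on each cube by a factor at most $e$. Q.E.D.

## 2. THE LINEAR PROBLEM

Let $A$ have $m$ rows and between $m$ and $n$ columns, and put

$$\lambda(q)=\sup\{cx\mid Ax=q,\ x\ge0\}.$$

A basis $\beta$ is optimal if $x=A_\beta^{-1}q\ge0$ and $u=c_\beta A_\beta^{-1}$ satisfies $uA\ge c$. For almost all $(c,A)$, any $m$ columns are independent and no $u$ satisfies more than $m$ of the equations $uA_j=c_j$. By complementary slackness the optimal solution is then unique for each $q$ for which it exists. In particular, almost all $(c,A,q)$ have at most one optimal basis.

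We call $(c,A,q)$ *$\varepsilon$-degenerate* if there is an optimal basis $\beta$ such that $\|A_\beta^{-1}q\|\le R$ and $q$ lies within distance $\varepsilon$ of the boundary of the cone $A_\beta\mathbb R^m_+$. The next proof uses a Jacobian to suppress nearly singular bases, in the spirit of [15].

**Lemma 2.1.** *Let $Q$ be a cube of side $\tau\le1$ in the space of $(c,A,q)$, on which the entries of $c$ and $A$ are at most $R$ in absolute value. The share of $\varepsilon$-degenerate points in $Q$ is at most $R^{O(1)}\varepsilon/\tau^3$.*

Proof. Put $\mu=\tau/(4R^2)$. Let $Q_1,Q_2$ be the cubes concentric with $Q$ of sides $\tau+2\mu$ and $\tau+4\mu$. Then $\operatorname{vol}Q_2\le e\operatorname{vol}Q$. Let $\Omega_\beta$ be the set on which $\beta$ is optimal and $\|x\|\le R+1$. These sets are disjoint up to null sets. For $j\in\beta$ let $\nu_j$ be the Euclidean length of the corresponding row of $A_\beta^{-1}$. Every $\varepsilon$-degenerate point of $Q$ lies in one of the sets

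$$E_{\beta j}=Q\cap\Omega_\beta\cap\{\|x\|\le R,\ x_j\le\sqrt m\,\varepsilon\nu_j\}.$$

a) Fix $(c,A)$ and consider the lines $q+sA_j$, along which only $x_j$ changes. Such a line meets $E_{\beta j}$ in $s$-length at most $\sqrt m\,\varepsilon\nu_j$. If it meets $E_{\beta j}$ at all, it meets $Q_1\cap\Omega_\beta$ in $s$-length at least $\mu/R$. Hence

$$\operatorname{vol}E_{\beta j}\le\frac{\sqrt m\,\varepsilon R}{\mu}\int_{Q_1\cap\Omega_\beta}\nu_j .\tag{2.1}$$

b) Replace the coordinates $(q,c_\beta)$ by $(x,u)$, where $q=A_\beta x$ and $c_\beta=uA_\beta$. The Jacobian is $(\det A_\beta)^2$. Let $t$ be the component of $A_j$ along a unit normal of the span of the other basic columns, and fix all the remaining new coordinates. Then $\nu_j=1/|t|$, the Jacobian is proportional to $t^2$, and membership in $\Omega_\beta$ does not depend on $t\ne0$.

The point $(c,A,q)$ moves with $t$ at speed at most $V=2R+\|u\|_1$. So if $t$ gives a point of $Q_1$, then $\bar t=t+(\mu/V)\operatorname{sgn}t$ gives a point of $Q_2$. The map $t\mapsto\bar t$ is injective and preserves length, and $\nu_jt^2=|t|\le(V/\mu)\bar t^{\,2}$. Therefore

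$$\int_{Q_1\cap\Omega_\beta}\nu_j\le\frac1\mu\int_{Q_2\cap\Omega_\beta}(2R+\|u\|_1).\tag{2.2}$$

c) On $Q_2\cap\Omega_\beta$ we have $|\lambda|\le4mR^2$, and $u_i=\partial\lambda/\partial q_i$ almost everywhere. On a line parallel to the $q_i$-axis, the concave function $\lambda$ has at most two monotone pieces. The integral of $|\partial\lambda/\partial q_i|$ over the part of the line where $|\lambda|\le4mR^2$ is thus at most $16mR^2$. It follows that

$$\sum_\beta\int_{Q_2\cap\Omega_\beta}\|u\|_1\le\frac{16m^2R^2}{\tau}\operatorname{vol}Q_2 .\tag{2.3}$$

Summing (2.1) over $\beta$ and $j\in\beta$, and using (2.2) and (2.3), we obtain the assertion. Q.E.D.

## 3. TAME DATA, EXISTENCE OF OPTIMAL SOLUTIONS

In [5] the existence of optimal solutions for unbounded $Y$ is derived from rationality. Here it is derived from the following conditions.

**Definition 3.1.** *The data $(M,b,h)$ are $R$-tame if:*

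(i) *All entries are at most $R$ in absolute value, and $\|A_0^{-1}\|\le R$.*

(ii) *There is $u^0$ with $\|u^0\|_1\le R$ and $u^0D_j-f_j\ge1/R$ for $j\in J$.*

(iii) *Either there is $v$ with $\|v\|_1\le1$ and $vD_j\ge1/R$ for $j\in J$, or the convex hull of the $D_j$, $j\in J$, contains the ball of radius $1/R$ about the origin.*

(iv) *One of the following holds:*

(a) *There is $v$ with $\|v\|_1\le1$, $vh\le-1/R$ and $vD_j\ge1/R$ for $j\in J$.*

(b) *There is a basis $\beta\subseteq J$ with $\|D_\beta^{-1}\|\le R$ and $D_\beta^{-1}h\ge\mathbf 1/R$, such that $u=f_\beta D_\beta^{-1}$ satisfies $uD_j-f_j\ge1/R$ for $j\in J\setminus\beta$.*

All these conditions have margins. Hence there is an absolute constant $C_0\ge7$ such that all points within distance $R^{-C_0}$ of an $R$-tame point are $2R$-tame, with the same alternative in (iv) and the same $\beta$.

**Lemma 3.1.** *Let $M$ satisfy* (i)–(iii). *If $P[q]$ is feasible, it has an optimal solution, and all its optimal solutions satisfy $\|w\|\le R^{O(1)}(1+\|q\|)$. The same holds for the linear problem $\max\{f_Jw\mid D_Jw=q,\ w\ge0\}$.*

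Proof. As $Y'$ is finite and $\|B'y'\|\le nR^2$, we may fix $y'$ and move $B'y'$ to the right-hand side. Under the first alternative of (iii), every feasible solution has $\sum_{j\in J}w_j\le R\|q\|$, and we are done.

Under the second alternative, every vector $p$ equals $D_Jw$ for some $w\ge0$ with $\sum w_j\le R\|p\|$. Apply this to $p=q-tA_0\mathbf 1$ with $t=nR^2$, and add $t$ to the first $m$ components. Round the integer components down and restore the equations by means of $A_0$. This changes the first $m$ components by at most $t$. We obtain a feasible solution of norm at most $R^{O(1)}(1+\|q\|)$.

By (ii), every feasible solution satisfies $\sum_{j\in J}w_j\le R(u^0q-f_Jw)$. The solutions at least as good as the one constructed therefore form a compact set with the required bound. Q.E.D.

The next lemma is an elementary version of known estimates of condition numbers [12], [16].

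**Lemma 3.2.** *Under Assumption 1.1 there is $R=(nK/\sigma\delta)^{O(1)}$ such that, with probability at least $1-\delta/2$, either the data are $R$-tame or every $P[q]$ is feasible and unbounded.*

Proof. We discard four events, each of probability at most $\delta/8$. The first is that some entry exceeds $R_0$ in absolute value, where $R_0=O(n/\delta)$ by Chebyshev's inequality.

Consider the convex sets

$$\Gamma_1=\operatorname{conv}\{(-f_j,D_j)\}+\{(t,0)\mid t\ge0\},\qquad
\Gamma_2=\operatorname{conv}\{D_j\},\qquad
\Gamma_3=\operatorname{conv}(\{D_j\}\cup\{-h\}),$$

where $j$ runs through $J$. From each of the $k\le n+1$ random generators of such a set split off an independent term $\sigma\xi_j$, with $\xi_j$ standard normal. The mean of the $\xi_j$ is independent of their deviations from the mean. So the set is a convex set translated by an independent normal vector, whose components have standard deviation $\sigma/\sqrt k$.

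Enlarge or shrink a convex set by $\eta$, one coordinate at a time. Each step changes its intersection with every line in that direction by length at most $2\eta$. Hence the origin is within distance $\eta$ of the boundary of some $\Gamma_i$ with probability $O(n^2\eta/\sigma)$. The same estimate holds for the probability that a column of $A_0$ is within Euclidean distance $\eta$ of the span of the others. For a suitable $\eta$ of order $\sigma\delta/n^2$ these possibilities form the second discarded event. Now (i) and (iii) hold with a polynomial bound.

Suppose that the origin is interior to $\Gamma_1$. Then it is a combination of all the generators, including $(1,0)$, with strictly positive coefficients. This gives $\bar w>0$ with $D_J\bar w=0$ and $f_J\bar w>0$. Given $q$, take any $y'\in Y'$, round down the integer components of $s\bar w$, and satisfy the equations by a bounded change of the first $m$ components. For $s\to\infty$ these solutions are feasible and their values tend to $+\infty$.

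Otherwise there is $(u_0,u)$ of $\ell_1$-norm $1$ with $u_0\ge0$ and $uD_j-u_0f_j\ge\eta$ for $j\in J$. Then $u^0=u/(u_0+\eta/(2R_0))$ has $\ell_1$-norm at most $2R_0/\eta$ and satisfies $u^0D_j-f_j\ge\eta/4$. Thus (i)–(iii) hold with some $R_1=(nK/\sigma\delta)^{O(1)}$.

If the origin lies outside $\Gamma_3$, separation gives (iv)(a). Otherwise it is interior to $\Gamma_3$, so the linear problem of Lemma 3.1 is feasible for $q=h$. It has an optimal basis $\beta$, and $\omega=D_\beta^{-1}h$ has norm at most $R_1^{O(1)}$. By Lemmas 2.1 and 1.1, applied with a power of $R_1$, the $\varepsilon$-ball about $h$ lies in $D_\beta\mathbb R^m_+$, except on a third event of probability $R_1^{O(1)}\varepsilon$. This inclusion says that each row $r_j$ of $D_\beta^{-1}$ satisfies $\omega_j\ge\varepsilon\|r_j\|_1$. Since $r_jD_j=1$, we get

$$\|D_\beta^{-1}\|\le R_1^{O(1)}/\varepsilon,\qquad \omega_j\ge\varepsilon/R_1 .$$

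Finally let $j\in J\setminus\beta$. Since $\omega>0$, the vector $f_\beta D_\beta^{-1}$ is the unique optimal dual solution $u^{(j)}$ of the linear problem with column $j$ deleted. That problem does not involve $f_j$. So the probability that, for some $j$, the vector $u^{(j)}$ is defined and $|u^{(j)}D_j-f_j|\le\varepsilon$ is at most $n\varepsilon/\sigma$. This is the fourth event. A polynomially small $\varepsilon$ now gives (iv)(b). Q.E.D.

## 4. CANDIDATE VECTORS

In this section $k,L\ge1$ are integers. A *box* is a set

$$\prod_{j\in S}\{\alpha_j,\alpha_j+l_j\}\subseteq\{0,\dots,L\}^S,\qquad \emptyset\neq S\subseteq\{1,\dots,k\},\quad l_j\ge1 .$$

A set $W\subseteq\{0,\dots,L\}^k$ *covers* the box if the projection of $W$ to the coordinates $S$ contains it. The following counting argument is well known; compare [17], [18].

**Lemma 4.1.** *Every set $W$ covers at least $|W|-1$ boxes.*

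Proof. Admit also one box with $S=\emptyset$, covered by every nonempty set. We show by induction on $k$, starting from $k=0$, that $W$ then covers at least $|W|$ boxes. Let $W'$ be the projection of $W$ to the first $k-1$ coordinates. For $a<a'$ let $W_{aa'}=\{w\mid(w,a),(w,a')\in W\}$. Since $t\le1+\binom t2$, we have $|W|\le|W'|+\sum|W_{aa'}|$. The boxes covered by $W'$, and the boxes covered by $W_{aa'}$ multiplied by $\{a,a'\}$, are distinct and are covered by $W$. Q.E.D.

Let $F:\mathbb R^r\to[-\infty,\infty)$ be a Borel function and $g\ne0$ a vector such that

$$F(z+tg)>F(z)\quad\text{whenever } t>0 \text{ and } F(z)>-\infty .\tag{4.1}$$

A maximum $\Phi$ of finitely many translates of $F$ also has this property. For $v\in[-\infty,\infty)$ put

$$Z(\Phi,v)=\{z\mid \Phi(z-g)\le v\le\Phi(z+g),\ \Phi(z+g)>-\infty\}.$$

This set cannot contain both $z$ and $z+sg$ with $s>2$, since then $\Phi(z+(s-1)g)>\Phi(z+g)\ge v$. The orthogonal projection along $g$ of a cube of side $\tau$ has volume $\tau^{r-1}\|g\|_1/\|g\|_2$. Therefore

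$$\text{the share of } Z(\Phi,v) \text{ in a cube of side } \tau \text{ is at most } 2\|g\|_1/\tau .\tag{4.2}$$

Let $Y_0\subseteq\{0,\dots,L\}^k$. For $z\in\mathbb R^r$ and an $(r\times k)$-matrix $G$, the set $W$ of *candidates* consists of all $y\in Y_0$ such that

$$F(z-Gy+g)>-\infty,\qquad F(z-Gy+g)\ge\max_{\bar y\in Y_0}F(z-G\bar y-g).$$

**Lemma 4.2.** *Let $(z,G)$ be uniformly distributed in a cube of side $\tau$, and let $\kappa=2rk^2L^3\|g\|_1/\tau\le1$. Then $\mathbf E\max(|W|-1,0)\le13\kappa$.*

Proof. By subdivision we may assume that $G$ is uniform in a cube of side $\tau'=\tau/(rkL)$, while $z$ stays uniform in a cube of side $\tau$. Put $\eta=2\|g\|_1/\tau'$, so that $\kappa=kL^2\eta$.

Fix a box with $|S|=s$, and condition on the columns of $G$ outside $S$. We use only the $s+1$ corners $\alpha^0=\alpha$ and $\alpha^j=\alpha+l_je_j$ for $j\in S$, where $e_j$ is a unit vector. For $j\in S\cup\{0\}$ put

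$$z^j=z-G_S\alpha^j,\qquad
\Phi_j(\zeta)=\max\Big\{F\Big(\zeta-\sum_{i\notin S}G_iy_i\Big)\ \Big|\ y\in Y_0,\ y_S=\alpha^j\Big\}.$$

The functions $\Phi_j$ do not depend on $(z,G_S)$, and $z^j=z^0-l_jG_j$ for $j\in S$.

Suppose that $W$ covers the box. Let $i$ maximize $\Phi_i(z^i-g)$ over $S\cup\{0\}$. Each corner belongs to a candidate, and so

$$z^j\in Z\big(\Phi_j,\Phi_i(z^i-g)\big)\quad\text{for all } j\ne i .\tag{4.3}$$

We estimate the probability of (4.3) for a fixed $i$. The substitution $(z,G_S)\mapsto(z^i,G_S)$ preserves volume. The vector $z^i$ lies in a fixed cube of side $\tau+kL\tau'=\tau(1+1/r)$, whose volume is at most $e\tau^r$. At the cost of a factor $e$ we may therefore regard $z^i$ as fixed and the columns $G_j$, $j\in S$, as independent and uniform. The sets in (4.3) are then fixed.

If $i=0$, the condition on $z^j$ is a condition on $G_j$ alone. It has probability at most $\eta$ by (4.2), because $z^j$ is uniform in a cube of side $l_j\tau'$. If $i\in S$, the condition on $z^0=z^i+l_iG_i$ has probability at most $\eta$. Once $G_i$ is given, the other $s-1$ conditions are treated as before.

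Thus the box is covered with probability at most $e(s+1)\eta^s$. There are at most $(kL^2)^s/s!$ boxes with $|S|=s$. By Lemma 4.1,

$$\mathbf E\max(|W|-1,0)\le e\sum_{s\ge1}\frac{(s+1)\kappa^s}{s!}\le e(2e-1)\kappa\le13\kappa .$$

Q.E.D.

## 5. STABILITY FOR BOUNDED RIGHT-HAND SIDES

**Theorem 5.1.** *Let $Q$ be a cube of side $\tau\le1$ in the space of $(M,q)$, on which $M$ satisfies* (i)–(iii) *and $\|q\|\le R$. The share of the points of $Q$ at which $q$ is not $\varepsilon$-stable is at most $(R/\tau)^{O(1)}\varepsilon$.*

Proof. By Lemma 3.1 we may replace $R$ by an integer of size $R^{O(1)}$ with the following property: for $(M,q)\in Q$ and $\|q'-q\|\le1$, all optimal solutions of $P[q']$ have norm at most $R$. By subdividing $Q$ we may also assume $mR\tau\le1$. Put $Y_0=Y\cap\{0,\dots,R\}^{n_2}$.

For $z=(z_0,q)\in\mathbb R^{1+m}$ define $F(z)=z_0+\lambda(q)$. By (ii), $F<+\infty$. Let $G$ have the columns $(-d_j,B_j)$. Then

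$$F(z-Gy)=z_0+dy+\lambda(q-By),$$

so the optimal integer vectors maximize $F(z-Gy)$.

Let $A_0^*$ be the value of $A_0$ at the centre of $Q$, and put

$$g=(g_0,\hat g)=(4mR^2+2,\ 2RA_0^*\mathbf 1).$$

If $M$ occurs in $Q$ and $\|\hat a\|\le1$, then $\hat g+\hat a$ is within distance $2$ of $2RA_0\mathbf 1$. It therefore equals $A_0x$ with $0\le x\le4R\mathbf 1$. Adding $tx$ to a solution of the linear problem, we get

$$F(z+t(g+a))\ge F(z)+t\qquad(t\ge0,\ \|a\|\le1).$$

In particular (4.1) holds, and

$$F(z-\rho g)\le F(z+a)\le F(z+\rho g)\qquad(\|a\|\le\rho).\tag{5.1}$$

Let $W_\rho$ be the set of candidates defined with $\rho g$ in place of $g$. It does not depend on $z_0$, so we may take $z_0$ uniform in an interval of length $\tau$. Apply Lemma 4.2 for each fixed $(c,A)$. There is $\rho_0=\tau R^{-O(1)}$ with $\rho_0\|g\|\le1$ such that, for $\rho\le\rho_0$, the mean values over $Q$ satisfy

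$$\mathbf E\max(|W_\rho|-1,0)\le13\rho/\rho_0,\qquad \mathbf E|W_\rho|\le14 .\tag{5.2}$$

For $\varepsilon>\rho_0$ the theorem is trivial, so let $\varepsilon\le\rho_0$.

a) *The integer part.* By (5.1), every integer vector which is optimal for some $q'$ with $\|q'-q\|\le\varepsilon$ belongs to $W_\varepsilon$. If $W_\varepsilon$ is empty, all these problems are infeasible and $q$ is $\varepsilon$-stable. Put $\Phi(z)=\max_{y\in Y_0}F(z-Gy)$. By (5.2) and (4.2), the points at which

$$|W_\varepsilon|\ge2\qquad\text{or}\qquad \Phi(z-\varepsilon g)=-\infty<\Phi(z+\varepsilon g)$$

have share at most $(R/\tau)^{O(1)}\varepsilon$. At the remaining points with $W_\varepsilon\neq\emptyset$, all the problems $P[q']$ are feasible and have the same unique optimal integer vector $y$. By Section 2, apart from a null set, $q$ is then $\varepsilon$-stable unless $(c,A,q-By)$ is $\varepsilon$-degenerate. It remains to estimate this last event, in which $y$ depends on the data.

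b) *Localization of the integer vector.* Divide $Q$ into cubes of side $\tau'=\tau R^{-O(1)}$, so small that $\rho=(nR+1)\tau'\le\rho_0$. Let $(M,q)$ and $(\tilde M,\tilde q)$ lie in the same small cube. We claim that if $\tilde w=(\tilde x,\tilde y)$ is optimal for $(\tilde M,\tilde q)$, then $\tilde y$ belongs to the set $W_\rho$ of $(M,q)$.

Let $\tilde F,\tilde G$ correspond to $\tilde M$. For any $w=(x,y)\ge0$ with $\|w\|\le R$, the vector $a=((f-\tilde f)w,(\tilde D-D)w)$ satisfies

$$\|a\|\le nR\tau',\qquad \tilde F\big((z_0,Dw)+a-\tilde Gy\big)\ge z_0+fw .\tag{5.3}$$

The same holds with $M$ and $\tilde M$ interchanged. Put $z=(0,q)$ and $\tilde z=(0,\tilde q)$. By the interchanged (5.3) and by (5.1),

$$F(z-G\tilde y+\rho g)\ge\tilde f\tilde w .$$

It remains to show that $\tilde f\tilde w\ge\Phi(z-\rho g)$, and we may assume that the right side is finite. Let $w=(x,y)$ be optimal for $(M,q-\rho\hat g)$. Then $\|w\|\le R$, and (5.1) and (5.3) give

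$$\tilde f\tilde w\ge\tilde F(\tilde z-\tilde Gy)\ge\tilde F(z-\rho g+a-\tilde Gy)\ge-\rho g_0+fw=\Phi(z-\rho g).$$

This proves the claim.

c) *The continuous part.* For a small cube $Q'$ let $Y(Q')$ be the set of integer vectors which are optimal at some point of $Q'$. By b), $|Y(Q')|\le|W_\rho|$ at every point of $Q'$. By (5.2), the average of $|Y(Q')|$ over the small cubes is at most $14$.

The set $Y(Q')$ does not depend on the point of $Q'$. For a fixed $y\in Y(Q')$ and fixed $(d,B)$, the triple $(c,A,q-By)$ is uniform in a cube of side $\tau'$. By Lemma 2.1, the event left over in a) therefore has share at most $14R^{O(1)}\varepsilon/\tau'^3$. Q.E.D.

## 6. LARGE VALUES OF THE PARAMETER

The estimate of Theorem 5.1 deteriorates as $\|q\|$ grows. We now remove this dependence along the ray $b+\theta h$. The first step is a mixed integer form of Gomory's theorem [4].

**Lemma 6.1.** *Let* (i) *and* (iv)(b) *hold. There is $K_0=R^{O(1)}$ with the following property. If the $\varepsilon$-balls about $q$ and $q+D_\beta p$, where $p\in\mathbb Z^m$, both lie in the region $\{q'\mid D_\beta^{-1}q'\ge K_0\mathbf 1\}$, then one of the two vectors is $\varepsilon$-stable if and only if the other is.*

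Proof. Let $P_\beta[q]$ be the problem $P[q]$ without the sign constraints on the variables in $\beta$. Its solutions for $q+D_\beta p$ arise from those for $q$ by adding $p$ to $w_\beta$, and the objective changes by a constant.

Take $y'\in Y'$, $t=nR^2$ and $p^0=\lfloor D_\beta^{-1}(q-B'y'-tA_0\mathbf 1)\rfloor$. Then $q-B'y'-D_\beta p^0=A_0x$ with $0\le x\le2t\mathbf 1$. So $P_\beta[q]$ has a feasible solution whose components outside $\beta$ are at most $R^{O(1)}$. Every feasible solution satisfies

$$fw=uq-\sum_{j\notin\beta}(uD_j-f_j)w_j .$$

The terms belonging to $y'$ are bounded by $R^{O(1)}$, and the other coefficients lie between $1/R$ and $R^{O(1)}$. Hence $P_\beta[q]$ has optimal solutions, and their components outside $\beta$ are at most $R^{O(1)}$. Consequently they satisfy $\|w_\beta-D_\beta^{-1}q\|<K_0$ for a suitable $K_0=R^{O(1)}$.

In the stated region these solutions thus have $w_\beta>0$, and they are exactly the optimal solutions of $P[q]$. Translation by $D_\beta p$ within the region preserves uniqueness and the support of $x$, and it shifts $y$ by a constant vector. Q.E.D.

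**Theorem 6.1.** *Let $Q$ be a cube of side $\tau=R^{-C_0}$ in the space of $(M,b,h)$ which contains an $R$-tame point. For every $\theta\ge0$ and $\varepsilon>0$, the share of the points of $Q$ at which $b+\theta h$ is not $\varepsilon$-stable is at most $R^{O(1)}\varepsilon$.*

Proof. We may assume $\varepsilon\le1$. All points of $Q$ are $2R$-tame, with the same alternative in (iv) and the same $\beta$. We shall choose a threshold $\theta_1=R^{O(1)}$. For $\theta\le\theta_1$ fix $h$. Then $(M,b+\theta h)$ is uniform in a cube of side $\tau$, and Theorem 5.1 applies with a power of $R$. Now let $\theta\ge\theta_1$.

In case (a) we have $v(q'-B'y')<0$ for all $y'\in Y'$ and all $q'$ within distance $1$ of $b+\theta h$, provided that $\theta_1$ is large enough. All these problems are infeasible, so the share is zero.

In case (b) fix $(M,b)$. Then $b+\theta h$ is uniform in a cube $C_\theta$ of side $\theta\tau$. Tile $\mathbb R^m$ by the cells $D_\beta(p+[0,1)^m)$, $p\in\mathbb Z^m$. Their diameter is at most $\Delta=2mR$. Since $D_\beta^{-1}h\ge\mathbf 1/(2R)$ throughout $Q$, we can choose $\theta_1=R^{O(1)}$ so that for all $\theta\ge\theta_1$:

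1. every point within distance $\Delta+1$ of $C_\theta$ lies in the region of Lemma 6.1;
2. $\theta\tau\ge4m\Delta$.

By property 1, the vectors which are not $\varepsilon$-stable occupy the same fraction $\pi$ of every cell that meets some $C_\theta$ with $\theta\ge\theta_1$. By property 2, the cells meeting $C_\theta$ have total volume at most $(1+\frac1{2m})^m\operatorname{vol}C_\theta\le2\operatorname{vol}C_\theta$. The cells contained in $C_\theta$ have total volume at least $(1-\frac1{2m})^m\operatorname{vol}C_\theta\ge\frac12\operatorname{vol}C_\theta$.

The share of these vectors in $C_\theta$ thus lies between $\pi/2$ and $2\pi$ for all $\theta\ge\theta_1$. So it is at most four times their share in $C_{\theta_1}$. Averaging over $(M,b)$ reduces the assertion to the case $\theta=\theta_1$. Q.E.D.

**Proof of Theorem 1.1.** Take $R$ from Lemma 3.2 and divide the space of data into cubes of side $R^{-C_0}$. Let $Q$ be a cube containing an $R$-tame point. By Lemma 3.1, optimal solutions exist on $Q$ for all feasible right-hand sides. For $\theta\in I$ only finitely many integer vectors matter, so the sets occurring below are semialgebraic and hence measurable.

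If $\theta$ is critical and $|\theta'-\theta|\le\varepsilon/(4R)$, then $b+\theta'h$ is not $\varepsilon$-stable. Therefore

$$N(I)\le\liminf_{\varepsilon\to0}\frac{4R}{\varepsilon}\,\operatorname{length}\{\theta'\in I\mid b+\theta'h\text{ is not }\varepsilon\text{-stable}\}.$$

By Fatou's lemma and Theorem 6.1, the mean value of $N(I)$ on $Q$ is at most $R^{O(1)}T$. By Lemma 1.1 and Markov's inequality, the probability that the data are tame and $N(I)>R^{O(1)}T/\delta$ is at most $\delta/2$. Together with Lemma 3.2 this proves the theorem. Q.E.D.

**Remark 6.1.** If $T<(\sigma\delta/nK)^C$, the second case of Theorem 1.1 gives $N(I)=0$. So a sensitivity interval of inverse polynomial length is available at any prescribed value of $\theta$, however large the optimal solution is there.

## 7. FIXED DIRECTION, INEQUALITY CONSTRAINTS

**Theorem 7.1.** *Theorem 1.1 remains true, with another constant $C$, in each of the following two situations.*

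a) *The direction $h$ is a fixed vector of Euclidean length $1$, and Assumption 1.1 holds for the other data.*

b) *The constraints are $Ax+By\le b+\theta h$, the numbers $m\ge1$ and $n_1\ge0$ are arbitrary, and $(M,b,h)$ is distributed as in Assumption 1.1. The slack variables are included among the continuous variables, and in $n$, but their coefficients are not perturbed.*

Proof. Let $X$ be a vector of $\nu$ independent normal variables with means in $[-1,1]$ and standard deviations in $[\sigma,1]$. Let $\Lambda$ be a linear map within distance $\eta$ of the identity in the Euclidean operator norm. For $\eta\le\sigma/2$, the formula for the relative entropy of two normal laws gives the value $O(\nu\eta^2/\sigma^2)$ for $\Lambda X$ and $X$. By Pinsker's inequality their total variation distance is $O(\sqrt\nu\,\eta/\sigma)$.

Neither the critical points nor the two cases of Theorem 1.1 change if the equations are multiplied by a nonsingular matrix, or if a combination of them is added to the objective. We perform such operations at random. Below, $\xi,\zeta,\Xi$ have independent standard normal entries and are independent of the data, and $E_m$ is the unit matrix.

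In case a) multiply the equations by $E_m+\tau\xi h^{\mathsf T}$. The direction becomes $h+\tau\xi$.

In case b) add the combination of the equations with coefficients $\tau\zeta$ to the objective, and multiply the equations by $E_m+\tau\Xi$. The $m$ slack variables now have the costs $\tau\zeta$ and the matrix $E_m+\tau\Xi$.

In both cases, once the auxiliary variables are given, the remaining data undergo a linear map close to the identity. Take $\tau\le\sigma$ to be a sufficiently high fixed power of $\sigma\delta/n$. Then the law of the new data is within total variation distance $\delta/2$ of the law in which the remaining data are left unchanged. The latter satisfies Assumption 1.1 with $\tau$ in place of $\sigma$. Apply Theorem 1.1 with $\delta/2$. Q.E.D.

## 8. ALGORITHM T

The following algorithm constructs the table on $I$ in exact arithmetic. Its auxiliary problems correspond to the elementary parametric problems of [5], with tolerance zero and with the current integer vector excluded. We write $t$ for the parameter when it is a continuous variable of an auxiliary problem.

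Step (A). If the uncovered part of $I$ is finite, go to (D). Otherwise choose $\theta$ uniformly at random in it and solve $P(\theta)$. Go to (B) if this problem is infeasible, and to (C) if it is feasible.

Step (B). Find the infimum $\theta^+$ of the $t\ge\theta$ and the supremum $\theta^-$ of the $t\le\theta$ for which $t\in I$ and $P(t)$ is feasible. If one of these sets is empty, take the corresponding end of $I$. Record that $P$ is infeasible on $(\theta^-,\theta^+)$ and go to (A).

Step (C). Let $(y,\beta)$ be the optimal pattern. Put

$$x(t)=A_\beta^{-1}(b+th-By),\qquad \psi(t)=c_\beta x(t)+dy,\qquad I'=\{t\in I\mid x(t)\ge0\}.$$

Consider the $2n_2$ systems

$$A\bar x+B\bar y=b+th,\quad \bar x\ge0,\quad \bar y\in Y,\quad t\in I',\quad c\bar x+d\bar y\ge\psi(t),$$

each with one of the extra conditions $\bar y_j\le y_j-1$ or $\bar y_j\ge y_j+1$. Over all of them find the infimum $\theta^+$ of the $t\ge\theta$ and the supremum $\theta^-$ of the $t\le\theta$. Where there is no such $t$, take the corresponding end of $I'$. Record $(y,\beta)$ on $(\theta^-,\theta^+)$ and go to (A).

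Step (D). Solve $P(\theta)$ at the remaining points and stop.

**Theorem 8.1.** *In the second case of Theorem 1.1, and likewise of Theorem 7.1, algorithm* T *almost surely solves $P(\theta)$ exactly for all $\theta\in I$, using at most $(4n_2+2)(N(I)+2)$ MILP problems.*

Proof. Almost surely the point $\theta$ in Step (A) is not critical. The record made in Step (B) is correct by definition. In Step (C) the basis $\beta$ is nondegenerate and optimal, so $\psi(t)$ is the best value attainable with $y$ for $t\in I'$. No other integer vector attains this value on $(\theta^-,\theta^+)$. Thus this record is correct too.

The critical points divide the interior of $I$ into at most $N(I)+1$ open intervals. On the one containing $\theta$, the problem is either infeasible throughout or has a unique optimum with the pattern $(y,\beta)$ throughout. So this interval lies in $(\theta^-,\theta^+)$. There are therefore at most $N(I)+1$ rounds, each with at most $4n_2+1$ problems. At most $N(I)+2$ points remain for Step (D). Q.E.D.

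No continuity of the optimal value is needed, because each row is determined from one of its interior points and not from the end of the preceding row.

## 9. EXAMPLES

**1. The factors $T$, $1/\sigma$ and $1/\delta$ are necessary.** Consider

$$\max\{dy\mid By\le b+\theta h,\ y\in\mathbb Z_+\}$$

with means $0$ for $B$ and $1$ for $d,b,h$, and with standard deviation $\sigma$. For $0<\delta\le1$ the event $d>0$, $b>0$, $h\ge1$, $0<B<\sigma\delta$ has probability at least $\delta/40$. On this event the optimum is $y=\lfloor(b+\theta h)/B\rfloor$, so that $N(I)\ge T/(\sigma\delta)-1$. It follows also that the expectation of $N(I)$, taken over the bounded instances alone, is infinite. A bound in probability is thus the appropriate form of the theorem.

**2. The condition $n_1\ge m$ cannot be dropped for equations.** Take $m=1$, $n_1=0$, $Y=\mathbb Z_+^n$, means $1$ for $B_j$ and $h$, mean $0$ for $b$, and $\sigma=n^{-2}$. With probability tending to $1$ the feasible right-hand sides form a discrete set, and the nonzero vectors of $\{0,1\}^n$ are feasible at distinct points of $[0,2n]$. This interval then contains at least $2^n-1$ critical points.

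**3. The perturbation cannot be dropped.** The problem

$$\max\{-x\mid x+y_1-y_2/\sqrt2=\theta,\ x\ge0,\ y\in\mathbb Z_+^2\}$$

has supremum $0$ for every $\theta$, but attains it only for countably many $\theta$; compare [6]. Every $\theta$ is a critical point.

## References

a) *parametrization, value function, solvability:*

[1] *Blair, C. E., Jeroslow, R. G.:* The value function of a mixed integer program: I. Discrete Mathematics 19 (1977), 121–138.

[2] *Eisenbrand, F., Shmonin, G.:* Parametric integer programming in fixed dimension. Mathematics of Operations Research 33 (2008), 839–850.

[3] *Fallah, S., Ralphs, T. K., Boland, N. L.:* On the relationship between the value function and the efficient frontier of a mixed integer linear optimization problem. Mathematical Methods of Operations Research 100 (2024).

[4] *Gomory, R. E.:* On the relation between integer and noninteger solutions to linear programs. Proc. Nat. Acad. Sci. USA 53 (1965), 260–265.

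[5] *Hrouda, J.:* The Benders method and parametrization of the right-hand sides in the mixed integer linear programming problem. Aplikace matematiky 21 (1976), 327–364.

[6] *Meyer, R. R.:* On the existence of optimal solutions to integer and mixed-integer programming problems. Mathematical Programming 7 (1974), 223–235.

[7] *Murty, K. G.:* Computational complexity of parametric linear programming. Mathematical Programming 19 (1980), 213–219.

b) *smoothed analysis:*

[8] *Bach, E., Huiberts, S.:* Optimal smoothed analysis of the simplex method. arXiv:2504.04197 (2025).

[9] *Beier, R., Röglin, H., Vöcking, B.:* The smoothed number of Pareto optimal solutions in bicriteria integer optimization. IPCO 2007, 53–67.

[10] *Beier, R., Vöcking, B.:* Typical properties of winners and losers in discrete optimization. SIAM J. Computing 35 (2006), 855–881.

[11] *Brunsch, T., Röglin, H.:* Improved smoothed analysis of multiobjective optimization. J. ACM 62 (2015); arXiv:1111.1546.

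[12] *Dunagan, J., Spielman, D. A., Teng, S.-H.:* Smoothed analysis of condition numbers and complexity implications for linear programming. Mathematical Programming 126 (2011), 315–350.

[13] *Moitra, A., O'Donnell, R.:* Pareto optimal solutions for smoothed analysts. SIAM J. Computing 41 (2012), 1266–1284.

[14] *Röglin, H., Vöcking, B.:* Smoothed analysis of integer programming. Mathematical Programming 110 (2007), 21–56.

[15] *Spielman, D. A., Teng, S.-H.:* Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM 51 (2004), 385–463.

[16] *Spielman, D. A., Teng, S.-H.:* Smoothed analysis of termination of linear programming algorithms. Mathematical Programming 97 (2003), 375–404.

c) *combinatorics:*

[17] *Natarajan, B. K.:* On learning sets and functions. Machine Learning 4 (1989), 67–97.

[18] *Pajor, A.:* Sous-espaces $\ell_1^n$ des espaces de Banach. Hermann, Paris 1985.

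## Summary

We study the MILP problem whose right-hand side depends linearly on one parameter. The coefficients lie in $[-1,1]$ and are perturbed by independent normal errors of standard deviation $\sigma\le1$. There are at least as many continuous variables as equations. The integer variables may be unbounded, or restricted to an arbitrary set of vectors with components in $\{0,\dots,K\}$.

Fix any interval of nonnegative parameter values of length $T$. With probability at least $1-\delta$, either the problem is unbounded for all parameter values, or its maximum is attained whenever it is feasible and the interval contains at most $(nK/\sigma\delta)^CT$ critical points. The bound does not depend on the position of the interval, and its order in $T$ is optimal. In the second case the exact parametric solution, including discontinuities, is obtained from $O(n)$ ordinary MILP problems per row of the table. The result extends to a fixed unit direction and, for a perturbed direction, to inequality constraints with any number of continuous variables.
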